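\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\calib}{cal}

\begin{document}

\title{Conditional Correctness Beyond Random Codebooks:\\
A Few Random Parity Checks Give Exponentially Reliable Linear Codes
a Universal Soft Output on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To report its confidence, a list decoder must estimate the total likelihood of the codewords it has not found. Forney's approximation sets this quantity to zero, and Soft-Output GRAND computes it from a random codebook model. For the binary-input Gaussian channel we give an estimate that uses only the $L\ge2$ most likely codewords, and no other information about the code, not even its rate.

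Take any sufficiently long binary linear code whose maximum likelihood error probability is at most $e^{-nE}$, and add $m$ random parity checks. We prove that, on average over the checks, the calibration error of the new soft output is at most $\epsilon$ times the block error rate. The number of checks needed depends on $\epsilon$, $L$, $E$ and the signal-to-noise ratio, but not on the code or its length.

The reason is a universal limit law. If $m\to\infty$ at any speed, then, given a decoding error, the likelihood ratios in the list are asymptotically those of a size-biased Poisson process. The law has a single, possibly random, parameter $\rho\in(0,1]$, which can be read off from the first two candidate noise vectors. Given $\rho$, a list of size $L$ leaves a fraction $\prod_{i<L}(1-\rho/i)$ of the errors uncorrected. For linear codes with an asymptotically binomial upper bound on their weight distribution, at rates between the critical rate and capacity, no added checks are needed and $\rho$ is Gallager's parameter.
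\end{abstract}

\section{Introduction}
Suppose that a codeword $X$ is drawn uniformly from a binary linear code $\C$ of length $n$, whose words we identify with their modulated images in $\{\pm a\}^n$. The receiver observes $Y=X+Z$, where $Z$ is an independent standard Gaussian vector. Order the codewords $\widehat C_1,\widehat C_2,\dots$ by decreasing likelihood, and write
\[
z_j=Y-\widehat C_j,\qquad p_j=e^{-\|z_j\|^2/2},\qquad q_j=p_j/p_1,
\]
with $p_j=0$ for $j>|\C|$. Let $J$ be the position of the transmitted codeword, so that $X=\widehat C_J$. The block error rate of maximum likelihood (ML) decoding is $P_e=P_e(\C)=P(J>1)$, and the blockwise soft output is
\begin{equation}\label{eq:post}
P(J=j\mid Y)=\frac{p_j}{p_1+p_2+\cdots+p_{|\C|}} .
\end{equation}

A decoder with list size $L$ knows only $L$ terms of this denominator. Forney's approximation \cite{forney} drops the others. Soft-Output Guessing Random Additive Noise Decoding (SOGRAND) \cite{sogrand} replaces them by the value expected of a random codebook of the same rate. Struss, M\'edard and Duffy \cite{smd} proved that, for a uniformly random codebook, this replacement gives exactly the probability of correctness conditioned on the likelihood ranks of the list. They used it to show, for hard decisions, that later list entries carry information about the first. Their evidence that the formula remains accurate for structured codes is numerical, and they left the large-blocklength analysis with soft decisions open.

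This raises a basic question. What is the probability of correctness, given the list, when the code is not random? The rate cannot in general supply the missing term, since appending constant coordinates changes the rate and leaves eq.~\eqref{eq:post} unchanged. One might expect the answer to depend on the fine structure of the code.

In this work we show that a bounded amount of randomness removes that dependence. Let $1/\hat\rho$ be the point of $[1,n]$ nearest to
\begin{equation}\label{eq:rhohat}
\frac{n-\langle z_1,z_2\rangle}{\max\{\|z_2\|^2-n,\,1\}},
\end{equation}
and for $L\ge2$ define
\begin{equation}\label{eq:S}
S_j=\frac{p_j}{p_1+\dots+p_{L-1}+(L-1)\,p_L/\hat\rho},\qquad j=1,\dots,L .
\end{equation}
For $L=2$ this divides Forney's odds of error, $p_2/p_1$, by $\hat\rho$.

We compare $S_j$ with the probability of $\{J=j\}$ given the list statistics $F=(\hat\rho,q_2,\dots,q_L)\in[0,1]^L$. To do so we use the smooth calibration error \cite{kf},
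\[
\calib_L(\C)=\max_{j\le L}\ \sup_\phi\ \bigl|\E\bigl[(\one\{J=j\}-S_j)\,\phi(F)\bigr]\bigr|,
\]
where $\phi$ ranges over the $1$-Lipschitz functions from $[0,1]^L$ to $[-1,1]$. This error is zero exactly when $S_j=P(J=j\mid F)$ for all $j\le L$. A decoder that always declares its first entry correct has calibration error $P_e$, so a useful guarantee must be small relative to $P_e$.

Let $\bH$ be a uniformly random binary $m\times n$ matrix, known to the encoder and the decoder, and let $\C_\bH$ be the subcode of $\C$ that satisfies these $m$ further checks. Our main result, Theorem~\ref{thm:main}, states that for all $a,E,\epsilon>0$ and $L\ge2$ there are $m_0,n_0$ such that
\begin{equation}\label{eq:main}
\E_\bH\calib_L(\C_\bH)\le\epsilon\,\E_\bH P_e(\C_\bH)
\end{equation}
whenever $m\ge m_0$, $n\ge n_0$ and $P_e(\C)\le e^{-nE}$. Nothing else is assumed about the linear code $\C$.

The same theorem identifies the limit law of the whole list, given an error, when $m\to\infty$ at any speed. In particular, in terms of the limit $\rho$ of $\hat\rho$, the position of the transmitted codeword satisfies
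\begin{equation}\label{eq:sibuya}
P(J>L\mid J>1,\rho)=\prod_{i=1}^{L-1}\Bigl(1-\frac{\rho}{i}\Bigr).
\end{equation}
Thus the fraction $\rho$ of errors repaired by a second list entry determines the fraction repaired by every later entry. Theorem~\ref{thm:binomial} gives both conclusions without added checks for codes with a binomial-like weight distribution, at rates between the critical rate and capacity.

The idea of the proof is as follows. A slight dilation of the noise raises the log-likelihood of each wrong codeword, relative to $X$, at a speed proportional to its Hamming distance from $X$. If the leading competitors all have the same speed, they move as a rigid configuration, and Bayes' rule then determines the law of that configuration. The main difficulty is to show that the speeds agree. We do this by exchanging $X$ with a codeword that has nearly the same distances to the competitors, but a different likelihood.

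Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:exact} gives finite-blocklength identities that hold for every code. Section~\ref{sec:shannon} derives the limit law and calibration from equality of speeds. Section~\ref{sec:linear} establishes that equality and proves the theorems, and Section~\ref{sec:conclusion} concludes. Logarithms are natural, and $\E[f;\mathcal A]$ means $\E[f\one_{\mathcal A}]$.

\section{Background}\label{sec:background}
Much of the theory of list and erasure decoding concerns error exponents \cite{forney,sgb,merhav}, or upper bounds for linear codes in terms of their weight distribution \cite{hss}. Such results do not resolve the constant factors on which calibration depends. The estimate of the missing likelihood in \cite{sogrand}, and its extension to noise with memory \cite{razeghi}, are derived from a random codebook model. The closest result to ours is \cite[Proposition~1]{smd}. It is exact at every blocklength and for every query order, but it requires the entire codebook to be random. Our result is asymptotic and is specific to the Gaussian channel, but the code is arbitrary, subject to linearity and exponential reliability, apart from a bounded number of checks.

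Random codes are closely related to the random energy model, whose extreme levels form a Poisson process \cite{mm}. Poisson statistics for specific correlated models restricted to random sets of configurations were studied in \cite{bgk}. Ruzmaikina and Aizenman \cite{ra}, and Arguin and Aizenman \cite{aa}, characterized point processes by the invariance of their leading edge. Section~\ref{sec:shannon} follows that philosophy, with different invariances and under conditioning on an exponentially rare event. The law of $J-1$ in eq.~\eqref{eq:sibuya} is the Sibuya distribution \cite{sibuya}.

We use several known tools. Eq.~\eqref{eq:exchange} is the form of Bayes' rule known as the Nishimori identity \cite{mm}, and Proposition~\ref{prop:identity} is a Gaussian integration by parts in the manner of Stein \cite{stein}. The application of Gaussian isoperimetry to decoding regions is due to Tillich and Z\'emor \cite{tz}. The first step of Lemma~\ref{lem:twins} is the pinning, or correlation rounding, argument of \cite{montanari,rt}. Theorem~\ref{thm:binomial} uses Gallager's bound \cite{gallager} together with the permutation argument of Shulman and Feder \cite{sf}.

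\section{Exact Identities for List Decoding}\label{sec:exact}
In this section $\C$ may be any finite subset of $\mathbb R^n$. Ties have probability zero and are ignored. For $c,c'\in\C$ set
\[
\ell(c)=-\tfrac12\|Y-c\|^2,\qquad
\delta(c,c')=\frac{\|c-c'\|^2}{2n},\qquad
u(c)=\frac{\|Y-c\|^2}{n}-1,\qquad u=u(X).
\]
The \emph{height} of $c$ is
\[
x(c)=\ell(c)-\ell(X)=\langle c-X,Z\rangle-n\delta(X,c),
\]
so that $u(c)=u-2x(c)/n$. We call the codewords other than $X$ \emph{competitors}. Their heights are $x_1>x_2>\cdots$, padded with $-\infty$, and $N(h)$ is the number of competitors of height at least $h$. An error occurs when $x_1>0$.

\emph{Dilation by $t\in\mathbb R$} is the map that keeps $X$ and replaces $Z$ by $e^{t/n}Z$. It replaces the height $x(c)$ by
\begin{equation}\label{eq:move}
e^{t/n}x(c)+(e^{t/n}-1)\,n\delta(X,c).
\end{equation}
This is increasing in $x(c)$. When $t$, $x(c)$ and $\delta(X,c)$ are bounded, it equals $x(c)+t\delta(X,c)+O(1/n)$.

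\begin{lemma}\label{lem:sym}
For nonnegative measurable $f$,
\begin{align}
\E\sum_{c\in\C}f(Y,X,c)&=\E\sum_{c\in\C}e^{x(c)}f(Y,c,X),\label{eq:exchange}\\
\E[f(Y);J=j]&=\E[q_jf(Y);J=1],\label{eq:exchange2}\\
\E f(X,Z)&=\E[w_tf(X,e^{t/n}Z)],\label{eq:dilate}
\end{align}
where $\ln w_t=t-\frac n2(e^{2t/n}-1)(1+u)$. For bounded $t$ and $u$, $\ln w_t=-ut+O(1/n)$, and dilation changes $u$ by $O(1/n)$.
\end{lemma}
\begin{proof}
The joint density of $(X,Y)$ is proportional to $e^{\ell(X)}$, which gives the first two identities. The third is a linear change of variables in the Gaussian integral.
\end{proof}

We often use eq.~\eqref{eq:dilate} in the following form. If dilation by $t$ maps an event $\mathcal E$ into an event $\mathcal E'$, then $P(\mathcal E')\ge\E[w_t;\mathcal E]$.

The next identity relates the whole tail of the list to its first $L$ entries. It explains the form of eqs.~\eqref{eq:rhohat} and \eqref{eq:S}.

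\begin{proposition}\label{prop:identity}
For every finite $\C\subset\mathbb R^n$ and $2\le L\le|\C|$,
\[
\E\bigl[\|Z\|^2-n;\,J\ge L\bigr]=\E\Bigl[\sum_{i<L}\bigl(n-\langle z_i,z_L\rangle\bigr);\,J=L\Bigr].
\]
\end{proposition}
\begin{proof}
As a function of the received word $y$, the vector field $\sum_{c}\min\{e^{\ell(c)},p_L\}\,(y-c)$ is locally Lipschitz, and it and its derivatives have Gaussian decay. Its divergence therefore integrates to zero. Almost everywhere, that divergence is
\[
\sum_{j\ge L}p_j\bigl(n-\|z_j\|^2\bigr)+p_L\sum_{i<L}\bigl(n-\langle z_i,z_L\rangle\bigr).
\]
Integrate and divide by $|\C|(2\pi)^{n/2}$.
\end{proof}

\section{Shannon Theory}\label{sec:shannon}
\begin{assumption}
The numbers $a,E>0$ are fixed. Codes belong to the class $\G_n$ of binary linear codes of length $n$ with $P_e\le e^{-nE}$.
\end{assumption}

For a linear code, the joint law of $u$, the heights and the distances is the same for every transmitted word. In particular, $\G_n$ is closed under taking linear subcodes. The zero code contributes nothing to any estimate below, and we set its calibration error to zero. All estimates are uniform over $\G_n$, and constants may always depend on $a$ and $E$.

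\begin{lemma}\label{lem:apriori}
There are constants $\kappa>0$ and $0<u_-<u_+$, and for each $K\ge0$ a constant $C_K$, such that the following hold for all sufficiently large $n$, depending on $K$.
\begin{enumerate}
\item Distinct codewords satisfy $2E\le\delta(c,c')\le2a^2$.
\item $P(x_1\ge h)\le e^{-\kappa h}P_e$ for all $h\ge0$.
\item $\E[1+|u|;\ x_1\ge-K,\ u\notin[u_-,u_+]]\le e^{-\kappa n}P_e$.
\item $P(N(-K)\ge k)\le C_KP(J>k)+e^{-\kappa n}P_e$ for all integers $k\ge1$.
\item $P(J>k')\le(k/k')^\kappa P(J>k)+o(P_e)$ for fixed integers $1\le k\le k'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We decrease $\kappa$ as needed. Condition on $X$, and let $V$ be the convex set of noise vectors for which $X$ is an ML codeword. It contains the centered ball whose radius $r_0$ is half the minimum Euclidean distance. Let $Q$ be the Gaussian tail function and write $P_e=Q(z)$. Since $Q(r_0)\le P_e\le e^{-nE}$, we have $r_0\ge z\ge\sqrt{nE}$ for large $n$. This gives 1). Also $P_e\ge Q(a\sqrt n)\ge e^{-a^2n}$ for large $n$.

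The Gaussian isoperimetric inequality \cite{borell} states that the $s$-neighborhood of a set of measure $1-Q(z)$ has measure at least $1-Q(z+s)$. By convexity, $(1+\eta)V$ contains the $\eta r_0$-neighborhood of $V$. Hence, for $\eta\ge0$,
\begin{equation}\label{eq:iso}
P(Z\notin(1+\eta)V)\le Q(z+\eta r_0)\le e^{-\eta r_0z}Q(z)\le e^{-\eta nE}P_e .
\end{equation}
If $x_1>h$, then $Z\notin(1+h/(2a^2n))V$. This gives 2).

For 3), fix a small $\eta>0$ and consider the event $\{x_1\ge-K,\ u\le\eta\}$. For large $n$, dilation by $\eta n$ maps it into $\{Z\notin(1+\eta/2)V\}$, and on it $w_{\eta n}\ge e^{-3\eta^2n}$. By eq.~\eqref{eq:iso} its probability is at most $e^{(3\eta^2-\eta E/2)n}P_e$. Take $u_-=\eta<E/6$. By the chi-squared tail bound, we can choose $u_+$ so that $\E[1+u;u>u_+]\le e^{-(a^2+1)n}\le e^{-n}P_e$.

For 4), dilation by $t=1+K/(2E)$ maps $\{N(-K)\ge k,\ u\le u_+\}$ into $\{J>k\}$, with $w_t\ge e^{-u_+t-1}$. The case $u>u_+$ is covered by 3).

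For 5), apply Proposition~\ref{prop:identity} with $L=k+1$. On $\{J=L\}$ we have $\|z_i\|\le\|Z\|$ for $i<L$, so $n-\langle z_i,z_L\rangle\le n(2+u)$. Together with 3) this gives
\[
u_-P(J>k)\le k(2+u_+)P(J=k+1)+o(P_e),
\]
which is trivially true if $k\ge|\C|$. Thus $P(J>k+1)\le(1-\kappa/k)P(J>k)+o(P_e)$, and we iterate.
\end{proof}

We now consider sequences of codes in $\G_n$, with $n\to\infty$ and $P_e>0$. The codes may be random. In that case all probabilities, including $P_e$, are averaged over the code, and Lemmas~\ref{lem:sym} and \ref{lem:apriori} remain valid.

\begin{definition}
Let $\mathcal B_{K,\eta}$ be the event that two competitors $c,c'$ with heights in $[-K,K]$ satisfy $|\delta(X,c)-\delta(X,c')|>\eta$. A sequence of codes is \emph{equidistant at the top} if $P(\mathcal B_{K,\eta})=o(P_e)$ for all $K,\eta>0$.
\end{definition}

\begin{definition}
For $0<\rho<1$ put $\theta=1/(1+\rho)$, and let $\mathsf L_\rho$ be the following law of $(J,(q_i)_{i\ge1})$. First,
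\begin{equation}\label{eq:pmf}
P(J=j)=\frac{\rho}{j-1}\prod_{i=1}^{j-2}\Bigl(1-\frac\rho i\Bigr),\qquad j\ge2 .
\end{equation}
Given $J=j$, the gaps $g_i=\ln(q_i/q_{i+1})$ are independent and exponential, with rate $i\theta$ for $i<j$ and rate $i\theta-1$ for $i\ge j$. Under $\mathsf L_1$, we have $J=2$, $g_1$ is exponential with rate $1/2$, and $q_i=0$ for $i\ge3$.

A sequence of codes obeys the \emph{universal list law} if the conditional laws of $(\hat\rho,J,(q_i))$ given $J>1$ are tight in $(0,1]\times\mathbb N\times[0,1]^{\mathbb N}$, and every limit point has the form $\pi(d\rho)\,\mathsf L_\rho$ for a probability measure $\pi$.
\end{definition}

Summing eq.~\eqref{eq:pmf} gives eq.~\eqref{eq:sibuya}. For $\rho<1$ and given $J=j$, the $q_i$ are distributed as the ratios in a Poisson process of intensity $p^{-1-\theta}dp$ that is size-biased by its $j$th largest point.

\subsection*{Results}
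\begin{proposition}\label{prop:law}
A sequence of codes in $\G_n$ that is equidistant at the top obeys the universal list law.
\end{proposition}
\begin{proof}
\emph{Step 1: a limit measure.} Let $\delta$ be the value of $\delta(X,c)$ for the best competitor $c$, and let $r_i=e^{x_i-x_1}\in[0,1]$. Let $\nu^n$ be the law of $\omega=(u,\delta,x_1,(r_i))$ divided by $P_e$. By Lemma~\ref{lem:apriori}, these measures are bounded and tight on each set $\{x_1\ge-K\}$. Every subsequence therefore has a further subsequence that converges vaguely to a measure $\nu$, and $\nu$ is supported on $u\in[u_-,u_+]$.

Fix $t$, and let $\tau_t$ add $t\delta$ to the coordinate $x_1$. Suppose that $u$ and $|x_1|$ are bounded, that $K$ is large, and that $\mathcal B_{K,\eta}$ does not occur. By eq.~\eqref{eq:move}, dilation moves every competitor of height at least $-K$ by $t\delta$, with an error of at most $|t|\eta+o(1)$. All other competitors stay below height $-K+2a^2|t|+1$. So the dilated $\omega$ is uniformly close to $\tau_t\omega$ in the product topology when $K$, $1/\eta$ and $n$ are large. By equidistance and eq.~\eqref{eq:dilate},
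\[
\int f\,d\nu=\int e^{-ut}f\circ\tau_t\,d\nu
\]
for every continuous $f$ of compact support.

Put $\alpha=u/\delta$. The identity says that $e^{\alpha x_1}\nu$ is invariant under every $\tau_t$. Given the other coordinates, this measure is thus a multiple of Lebesgue measure in $x_1$. Consequently, the image of $\nu$ under $(\alpha,x_1,r)$ is
\begin{equation}\label{eq:product}
\pi'(d\alpha)\ \alpha e^{-\alpha x_1}dx_1\ \Gamma_\alpha(dr)
\end{equation}
for probability measures $\Gamma_\alpha$. Since $\nu^n\{x_1>0\}=1$, the measure $\pi'$ is also a probability measure.

\emph{Step 2: Bayes' rule.} The statistic $\hat\alpha=u(\widehat C_2)/\delta(\widehat C_1,\widehat C_2)$ can be computed by the decoder. We claim that $\hat\alpha-\alpha\to0$ in $\nu^n$-measure on $\{|x_1|\le K\}$. On that set $u(\widehat C_1)$ and $u(\widehat C_2)$ equal $u+O(1/n)$, and $\delta(\widehat C_1,\widehat C_2)=\delta$ if $J\le2$. For $j\ge3$, eq.~\eqref{eq:exchange2} gives
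\[
P\bigl(J=j,\ q_j\ge e^{-K},\ |\delta(\widehat C_1,\widehat C_2)-\delta(\widehat C_1,\widehat C_j)|>\eta\bigr)\le P(\mathcal B_{K,\eta})=o(P_e).
\]
As $J$ is tight by Lemma~\ref{lem:apriori}(5), the claim follows. Moreover,
\[
n-\langle z_1,z_2\rangle=n\delta(\widehat C_1,\widehat C_2)-\tfrac n2\bigl(u(\widehat C_1)+u(\widehat C_2)\bigr),
\]
so the ratio in eq.~\eqref{eq:rhohat} is $(1-\alpha)/\alpha+o(1)$ in the same sense.

The sequence $q=(q_i)$ is a continuous function of $(x_1,r)$: sort $1,e^{x_1}r_1,e^{x_1}r_2,\dots$ and divide by the largest term. By eq.~\eqref{eq:product}, each set $\{J=j\}$ has a $\nu$-null boundary. Let $\nu_j$ be the image under $(\alpha,q)$ of the restriction of $\nu$ to that set. We may pass to the limit in eq.~\eqref{eq:exchange2} for bounded continuous functions of $(\hat\alpha,q)$ that vanish when $q_j$ is small, because $|x_1|$ is then bounded on both sides. Since $\nu_j\{q_j=0\}=0$, we obtain
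\begin{equation}\label{eq:nuj}
\nu_j=q_j\,\nu_1,\qquad j\ge2 .
\end{equation}

\emph{Step 3: solving these equations.} Condition on $\alpha$, and put $\theta=1-\alpha$ and $b_i=(i+1)\theta-1$. Let $\gamma_i=\ln(r_i/r_{i+1})$, interpreted as $\infty$ if $r_{i+1}=0$. Under $\nu_1$, the gap $g_1=-x_1$ has density $\alpha e^{\alpha g_1}$ on $(0,\infty)$, and independently $(g_2,g_3,\dots)=(\gamma_1,\gamma_2,\dots)$. Under $\nu_{j+1}$, we have $g_i=\gamma_i$ for $i<j$, $0<g_j<\gamma_j$, and $x_1=g_1+\dots+g_j$.

Suppose inductively that $\gamma_1,\dots,\gamma_{j-1}$ are independent exponentials with rates $b_1,\dots,b_{j-1}$, which is vacuous for $j=1$. Compare the densities of $(g_1,\dots,g_j)$ on the two sides of $\nu_{j+1}=q_{j+1}\nu_1$:
\begin{multline*}
\alpha e^{-\alpha(g_1+\dots+g_j)}\prod_{i<j}b_ie^{-b_ig_i}\cdot
\Gamma_\alpha(\gamma_j>g_j\mid\gamma_i=g_i,\ i<j)\\
=\alpha e^{\alpha g_1-(g_1+\dots+g_j)}\prod_{i<j}b_ie^{-b_ig_{i+1}} .
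\end{multline*}
On the right, the coefficient of $g_i$ in the exponent is $-i\theta$. Since $\alpha+b_i=i\theta$, the conditional probability on the left equals $e^{-b_jg_j}$.

For $j=1$ this forces $b_1=1-2\alpha\ge0$. If $\alpha=1/2$, then $\gamma_1=\infty$, and eq.~\eqref{eq:nuj} gives $\mathsf L_1$. If $\alpha<1/2$, every $b_j$ is positive and the induction continues. In that case eq.~\eqref{eq:nuj} shows that, under $\nu_j$, the gaps are independent exponentials with the rates specified in $\mathsf L_\rho$, where $\rho=\alpha/(1-\alpha)$. It also shows that the mass of $\nu_j$ is
\[
\frac\alpha\theta\prod_{i=2}^{j-1}\frac{i\theta-1}{i\theta},
\]
which is eq.~\eqref{eq:pmf}. Finally, $\rho$ is at most $1$ and bounded away from $0$, so Step~2 shows that $\hat\rho$ converges to $\rho$ jointly with the other coordinates.
\end{proof}

\begin{proposition}\label{prop:cal}
Fix $L\ge2$. There is a constant $C$ such that $\calib_L(\C)\le CP_e(\C)$ for all large $n$ and all $\C\in\G_n$. If a deterministic sequence of codes in $\G_n$ is equidistant at the top, then $\calib_L=o(P_e)$.
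\end{proposition}
\begin{proof}
By eq.~\eqref{eq:exchange2}, the expectation in the definition of $\calib_L$ equals
\begin{equation}\label{eq:split}
\E\bigl[(\one\{J=j\}-S_j)\phi(F);J\ge2\bigr]
+\E\Bigl[\frac{\one\{j=1\}-S_j}{q_2}\,\phi(F);J=2\Bigr].
\end{equation}
The fraction has modulus at most $2L/\hat\rho\le2Ln$. On $\{J=2,\ u\in[u_-,u_+]\}$ we have $1/\hat\rho\le(2+u_+)/u_-$. By Lemma~\ref{lem:apriori}(3), the rest of $\{J=2\}$ contributes $o(P_e)$. This proves the first claim. It also allows us to divide eq.~\eqref{eq:split} by $P_e$ and pass to a limit $\nu$ as in the previous proof.

Under $\mathsf L_\rho$, the law of $(q_2,\dots,q_L)$ given $J=i$ is the same for all $i\ge L$, and $P(J\ge L)=\frac{L-1}\rho P(J=L)$. Put
\[
D=q_1+\dots+q_{L-1}+(L-1)q_L/\rho .
\]
By eq.~\eqref{eq:nuj}, the measures $\sum_{i\ge2}\nu_i$ and $(D-1)\nu_1$ agree on functions of $F$. The limit of eq.~\eqref{eq:split} divided by $P_e$ is therefore $\int(q_j-S_jD)\phi\,d\nu_1$. This vanishes because $S_j=q_j/D$. The convergence is uniform in $\phi$, since the test functions form a compact set in the uniform norm.
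\end{proof}

\section{Binary Linear Codes}\label{sec:linear}
We now prove that added checks make every code in $\G_n$ equidistant at the top. Fix a nonzero $\C\in\G_n$ and write
\[
M=2^m,\qquad \Psi=\E_\bH P_e(\C_\bH).
\]
Unless a subscript says otherwise, probabilities and heights refer to $\C$. We compare $\C$ with $\C_\bH$ by transmitting the zero word with the same noise in both.

Distinct nonzero words belong to $\C_\bH$ pairwise independently, each with probability $1/M$. In particular $P_e(\C)\le M\Psi$, so for fixed $m$ a term $o(P_e(\C))$ is $o(\Psi)$. By the second moment method, at least one of $N$ nonzero words survives with probability at least $\frac12\min\{1,N/M\}$. Applying Lemma~\ref{lem:apriori}(2) and (4) to each $\C_\bH$ gives, for large $n$,
\begin{equation}\label{eq:count}
\E\min\{1,N(h)/M\}\le
\begin{cases}2e^{-\kappa h}\,\Psi,&h\ge0,\\ 2(C_{|h|}+1)\,\Psi,&h<0.\end{cases}
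\end{equation}
The constants here do not depend on $m$.

We begin with a consequence of Bayes' rule. Suppose that $\C$ is partitioned into cells in a way that does not depend on $Y$. Let $\chi(Y,c)\ge1$ be the number of words $c'$ in the cell of $c$ with $|\ell(c')-\ell(c)|\le1$. We regard an event as a set of pairs (received word, transmitted word).

\begin{lemma}\label{lem:transport}
Let $h\in\mathbb R$ and $\lambda>0$. Suppose that, whenever $(Y,X)\in\mathcal E$, the cell of $X$ contains at least $\lambda\chi(Y,X)$ words $c$ with $|x(c)-h|\le4$ and $(Y,c)\in\mathcal E'$. Then
\[
P(\mathcal E)\le8e^{4-h}\lambda^{-1}P(\mathcal E').
\]
\end{lemma}
\begin{proof}
Let $f(Y,X,c)=1/\chi(Y,X)$ if $c$ lies in the cell of $X$, $|x(c)-h|\le4$ and $(Y,c)\in\mathcal E'$, and let $f=0$ otherwise. By eq.~\eqref{eq:exchange},
\[
\lambda P(\mathcal E)\le\E\Bigl[\sum_c\frac{e^{x(c)}}{\chi(Y,c)};\ \mathcal E'\Bigr],
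\]
where $c$ ranges over the words in the cell of $X$ with $|x(c)+h|\le4$. Divide this range of heights into eight intervals of length one. Within each interval, the sum of $1/\chi(Y,c)$ is at most one.
\end{proof}

For the next two lemmas, fix $K,\eta>0$, $\sigma\in(0,1)$, an integer $A\ge1$, and $b\in[2E,2a^2]$. Let $\mathcal W$ be the set of competitors with heights in $[-K,K]$. Call $v\in\mathcal W$ \emph{slow} if $\delta(X,v)\le b-\eta$, and \emph{fast} if $\delta(X,v)\ge b+\eta$. Define the event
\[
\mathcal A_b=\{N(-K)<AM,\text{ and there are at least $\sigma M$ slow words and $\sigma M$ fast words}\}.
\]

For $t\ge1$ put $B=\lceil2a^2t+K+5\rceil$. Given a partition, let $\mathcal T$ be the set of words in the cell of $X$ with heights in $[-B,B]$, including $X$ itself. A word $c\in\mathcal T\setminus\{X\}$ is a \emph{$\delta_0$-twin} if $|\delta(X,c)-\delta_0|\le1/t$ and
\begin{equation}\label{eq:twin}
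|\delta(c,v)-\delta(X,v)|\le1/t
\end{equation}
for all but at most $\sigma M/2$ of the words $v\in\mathcal W$.

\begin{lemma}\label{lem:twins}
Fix $t\ge1$ and $\beta,\zeta>0$. For all large $m$ and $n$, every nonzero $\C\in\G_n$ has a partition with the following property. On $\mathcal A_b$, outside an event of probability at most $\zeta\Psi$, there is a $\delta_0\in[0,2a^2]$ such that at most $\beta\chi(Y,X)$ elements of $\mathcal T$ fail to be $\delta_0$-twins.
\end{lemma}
\begin{proof}
Let $\tilde\ell=\ell(X)+\xi$, where $\xi$ is independent and uniform on $[-2B,2B]$. Given $(Y,\tilde\ell)$, the law $\mu$ of $X$ is proportional to $e^{\ell(c)}\one\{|\ell(c)-\tilde\ell|\le2B\}$. Its nonzero weights differ by a factor of at most $e^{4B}$.

Let $\mathcal D$ be the event that the support of $\mu$ has at least $\sigma M+1$ elements. It is determined by $(Y,\tilde\ell)$ and contains $\mathcal A_b\cap\{|\xi|\le B\}$. It implies $N(-4B)\ge\sigma M$, so eq.~\eqref{eq:count} gives $P(\mathcal D)\le C'\Psi$ with $C'$ independent of $m$. We may assume $P(\mathcal D)>0$, and we work conditionally on $\mathcal D$ until the last paragraph.

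Fix an integer $T$. Let $i_1,i_2,\dots$ be independent uniform coordinates, on which all information quantities are conditioned. By exchangeability,
\[
\sum_{s=0}^{T-1}I(X_{i_{s+1}};X_{i_{s+2}}\mid Y,\tilde\ell,X_{i_1},\dots,X_{i_s})
\]
telescopes to a difference of two conditional entropies of a single bit, so it is at most $\ln2$. By Pinsker's inequality, the squared covariance of two $\{\pm a\}$-valued variables is at most $2a^4$ times their mutual information. Hence there is a fixed set $\mathcal I$ of at most $T$ coordinates for which the covariance matrix $\Sigma$ of $X$ given $(Y,\tilde\ell,X_{\mathcal I})$ satisfies
\[
\E\|\Sigma\|_{\mathrm F}\le2a^2n/\sqrt T
\]
in the Frobenius norm. Partition $\C$ according to the values on $\mathcal I$.

Let $\mu'$ be the law of $X$ given $(Y,\tilde\ell,X_{\mathcal I})$, let $\bar c$ be its mean, and let $c$ be a conditionally independent sample from it. Since $\delta(c,v)=a^2-\langle c,v\rangle/n$, we set
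\[
\delta_0=a^2-\langle\bar c,X\rangle/n\in[0,2a^2].
\]
Every codeword $v$ satisfies $v^{\mathsf T}\Sigma v\le a^2n\|\Sigma\|_{\mathrm F}$. As each $\widehat C_i$ is a function of $Y$, it follows that
\[
\E(\delta(X,c)-\delta_0)^2\le\frac{2a^4}{\sqrt T},\qquad
\E\bigl(\delta(c,\widehat C_i)-\delta(X,\widehat C_i)\bigr)^2\le\frac{4a^4}{\sqrt T}.
\]
There are at most $2^T$ cells, so also
\[
P(c=X)\le2^T\,\E\max_v\mu(v)\le2^Te^{4B}/(\sigma M).
\]

Call $c$ bad if $c=X$, or if $|\delta(X,c)-\delta_0|>1/t$, or if eq.~\eqref{eq:twin} fails for more than $\sigma M/2$ of the $AM$ most likely codewords. By Markov's inequality, $\E\mu'(\text{bad})$ can be made arbitrarily small by choosing first $T$ and then $m$ large. Dividing the range of $\ell$ on the support of $\mu'$ into $4B$ intervals of length one gives
\[
\E\bigl[1/\mu'\{v:|x(v)|\le1\}\bigr]\le4B .
\]
We can therefore arrange that
\begin{equation}\label{eq:ratio}
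\mu'(\text{bad})\le\beta e^{-4B}\mu'\{v:|x(v)|\le1\}
\end{equation}
with conditional probability at least $1-\zeta/(2C')$.

On $\mathcal A_b\cap\{|\xi|\le B\}$, the support of $\mu'$ contains $\mathcal T$, and $\mathcal W$ lies among the $AM$ most likely codewords. There every non-twin in $\mathcal T$ is bad, and eq.~\eqref{eq:ratio} implies the stated property. That property depends only on $(X,Y)$, while $\{|\xi|\le B\}$ is independent of $(X,Y)$ and has probability $1/2$. The probability that $\mathcal A_b$ occurs and the property fails is thus at most $2P(\mathcal D)\zeta/(2C')\le\zeta\Psi$.
\end{proof}

The next lemma is the central step. Passing from $X$ to a twin shifts all heights by a common amount and nearly preserves the speeds. Combined with a dilation, this can push either the slow words or the fast words far above the transmitted one. The two operations change probability by reciprocal factors, so one of them is essentially free.

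\begin{lemma}\label{lem:key}
For every $\epsilon>0$ and all large $m$, there is an $n_0$ such that $P(\mathcal A_b)\le\epsilon\Psi$ for all $n\ge n_0$ and all $\C\in\G_n$.
\end{lemma}
\begin{proof}
Let $t\ge\max\{2/E,2/\eta\}$ be large. Take the partition from Lemma~\ref{lem:twins} with $\beta=\frac12e^{-u_+a^2t/E}$ and $\zeta=\epsilon/3$. Below, $C$ denotes constants that do not depend on $t$, $m$ or $n$, and $n$ is large in terms of all other parameters.

Discard the exceptional event of Lemma~\ref{lem:twins}. Discard also the part of $\mathcal A_b$ where $u\notin[u_-,u_+]$, which has probability $o(\Psi)$. Cover the remainder by $Ct^2$ events, on each of which $h=\lfloor t\delta_0\rfloor$ is constant and $|u-u_0|\le1/t$ for a constant $u_0\in[u_-,u_+]$. Fix one of these events.

Twins exist because $\beta\le1/2$, and they satisfy $|t\delta(X,c)-h|\le2$. Lemma~\ref{lem:apriori}(1) therefore gives $Et\le h\le2a^2t$. Put
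\[
s=h/b,\qquad \lambda=e^{h-u_0s},\qquad
\Pi=P\bigl(N(s\eta/2-K-7)\ge\sigma M/2\bigr).
\]
Then $Et/(2a^2)\le s\le a^2t/E$ and $\beta\le\lambda$. By eq.~\eqref{eq:count}, $\Pi\le Ce^{-t/C}\Psi$.

We use two observations. First, a word $v\in\mathcal W$ that satisfies eq.~\eqref{eq:twin} differs from $c$, since $1/t<2E$. Second, if $|u-u_0|\le2/t$ and $|t'|\le Ct$, then $w_{t'}\ge e^{-u_0t'}/C$. Let $\chi=\chi(Y,X)$, and let $\chi_-$ be the number of twins with $|x(c)+h|\le4$.

\emph{Case 1: $\chi_-\ge\lambda\chi$.} Let $\mathcal E'$ be the set of pairs $(Y,c)$ such that $|u(c)-u_0|\le2/t$ and at least $\sigma M/2$ words $v\ne c$ satisfy
\[
\delta(c,v)\le b-\eta/2,\qquad \ell(v)-\ell(c)\ge h-K-4 .
\]
Each twin $c$ counted by $\chi_-$ has $(Y,c)\in\mathcal E'$, as witnessed by the slow words that satisfy eq.~\eqref{eq:twin}. By Lemma~\ref{lem:transport} with parameters $-h$ and $\lambda$, this case has probability at most
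\[
Ce^h\lambda^{-1}P(\mathcal E')=Ce^{u_0s}P(\mathcal E').
\]
Now dilate $\mathcal E'$ by $-s$. Since $h=sb$, the witnesses end at heights at least $s\eta/2-K-7$. Thus $P(\mathcal E')\le Ce^{-u_0s}\Pi$, and Case~1 has probability at most $C\Pi$.

\emph{Case 2: $\chi_-<\lambda\chi$.} Let $\mathcal E$ be the image of this case under dilation by $t$. The case has probability at most $Ce^{u_0t}P(\mathcal E)$. In what follows, twins and fast words keep their meaning from before the dilation.

A word in the cell of $X$ whose new height lies in $[-1,1]$ belonged to $\mathcal T$. If it is a twin, its old height was within $4$ of $-h$. The new value of $\chi$ is therefore at most
\[
\chi_-+\beta\chi\le2\lambda\chi .
\]
On the other hand, at least $\chi/2$ twins had old heights in $[-1,1]$, and their new heights are within $4$ of $h$.

For each such twin $c$, after the dilation we have $|u(c)-u_0|\le2/t$. Moreover, the fast words that satisfy eq.~\eqref{eq:twin} provide at least $\sigma M/2$ words $v\ne c$ with
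\[
\delta(c,v)\ge b+\eta/2,\qquad \ell(v)-\ell(c)\ge t\delta(c,v)-h-K-6 .
\]
Let $\mathcal E''$ be the set of pairs $(Y,c)$ with these two properties. Lemma~\ref{lem:transport} with parameters $h$ and $1/(4\lambda)$ gives $P(\mathcal E)\le Ce^{-h}\lambda P(\mathcal E'')$.

Finally, dilate $\mathcal E''$ by $s-t$. The witnesses end at heights at least
\[
s\delta(c,v)-h-K-7\ge s\eta/2-K-7,
\]
so $P(\mathcal E'')\le Ce^{u_0(s-t)}\Pi$. Since $e^{u_0t}\cdot e^{-h}\lambda\cdot e^{u_0(s-t)}=1$, Case~2 also has probability at most $C\Pi$.

Altogether,
\[
P(\mathcal A_b)\le\bigl(\epsilon/3+o(1)+Ct^2e^{-t/C}\bigr)\Psi .
\]
Choose $t$, then $m$, and then $n$ sufficiently large.
\end{proof}

\begin{proposition}\label{prop:equi}
For all $K,\eta,\epsilon>0$ there are $m_0,n_0$ such that
\[
\E_\bH P_{\C_\bH}(\mathcal B_{K,\eta})\le\epsilon\,\E_\bH P_e(\C_\bH)
\]
for all $m\ge m_0$, $n\ge n_0$ and $\C\in\G_n$.
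\end{proposition}
\begin{proof}
It suffices to find one value $m_0$ that works. For larger $m$ we condition on the first $m-m_0$ checks, which define another code in $\G_n$.

Let $b$ range over the multiples of $\eta/4$ in $[2E,2a^2]$, let $G$ be their number, and define $\mathcal A_b$ with $\eta/4$ in place of $\eta$. Two words of $\mathcal W$ whose values of $\delta(X,\cdot)$ differ by more than $\eta$ form a slow--fast pair for some $b$. If $N(-K)<AM$ and no $\mathcal A_b$ occurs, there are at most $G\sigma MN(-K)$ such pairs. Each pair survives in $\C_\bH$ with probability $M^{-2}$. Hence
\[
\E_\bH P_{\C_\bH}(\mathcal B_{K,\eta})
\le P(N(-K)\ge AM)+G\sigma A\,\E\min\{1,N(-K)/M\}+\sum_bP(\mathcal A_b).
\]
Eq.~\eqref{eq:count} gives $P(J>M)\le2\Psi$. By Lemma~\ref{lem:apriori}(4) and (5), the first term is therefore at most $(2C_KA^{-\kappa}+o(1))\Psi$ for fixed $m$. The second term is at most $2G\sigma A(C_K+1)\Psi$. Choose $A$ large, then $\sigma$ small, and then $m$ and $n$ by Lemma~\ref{lem:key}.
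\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $a,E>0$, and let $\bH$ be a uniformly random binary $m\times n$ matrix.
\begin{enumerate}
\item For all $L\ge2$ and $\epsilon>0$ there are $m_0,n_0$ such that, for all $m\ge m_0$ and $n\ge n_0$, every binary linear code $\C$ of length $n$ with $P_e(\C)\le e^{-nE}$ satisfies
\[
\E_\bH\calib_L(\C_\bH)\le\epsilon\,\E_\bH P_e(\C_\bH).
\]
\item For every sequence of nonzero binary linear codes with $P_e\le e^{-nE}$, and every $m=m_n\to\infty$, the random subcodes $\C_\bH$ obey the universal list law. Here probabilities include the choice of $\bH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2) follows from Propositions~\ref{prop:law} and \ref{prop:equi}.

For part 1), we claim there is an integer $i$ such that every code in $\G_n$ with $n\ge i$ and $P(\mathcal B_{i,1/i})\le P_e/i$ has $\calib_L\le\epsilon P_e/2$. Otherwise, counterexamples for $i=1,2,\dots$ would form a sequence that is equidistant at the top, contradicting Proposition~\ref{prop:cal}. Combining the claim with the bound $\calib_L\le CP_e$, we find that every code in $\G_n$ with $n$ large satisfies
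\[
\calib_L\le\tfrac\epsilon2P_e+Ci\,P(\mathcal B_{i,1/i}).
\]
Apply this to $\C_\bH$, average over $\bH$, and use Proposition~\ref{prop:equi}.
\end{proof}

If no single competitor accounts for a fixed share of the errors, then most individual choices of the checks work.

\begin{corollary}
Let $\C\in\G_n$ be a sequence of nonzero codes whose minimum Hamming distances $d$ satisfy $Q(a\sqrt d)=o(P_e(\C))$. Fix $L\ge2$ and $\epsilon\in(0,1)$. For each sufficiently large $m$ and all large $n$, depending on $m$, we have $\calib_L(\C_\bH)\le\epsilon P_e(\C_\bH)$ with probability at least $1-\epsilon$.
\end{corollary}
\begin{proof}
Let $\sigma\le\epsilon/3$ be a power of $1/2$, and take $M\ge1/\sigma$. Transmit the zero word, and let $U$ count the words of $\C_\bH$ among the first $\min\{J-1,\sigma M\}$ entries of the list for $\C$. Then
\[
P_e(\C_\bH)\ge\E[U\mid\bH]-\E\bigl[\tbinom U2\bigm|\bH\bigr].
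\]
The union bound gives $\E U\ge\sigma\Psi\ge\sigma P_e(\C)/M$. The first term on the right is a sum of pairwise independent indicators, with weights at most $Q(a\sqrt d)=o(\E U)$. It is therefore $(1+o(1))\E U$ in probability. The second term has mean at most $\sigma\E U/2$. So $P_e(\C_\bH)\ge\sigma\Psi/3$ with probability at least $1-\sigma-o(1)$. Now apply Theorem~\ref{thm:main} with accuracy $\sigma\epsilon^2/9$, followed by Markov's inequality.
\end{proof}

Our last result needs no added checks, and it shows that every $\rho\in(0,1)$ occurs. Let $\Lambda=e^{2aZ_1-2a^2}$, where $Z_1$ is standard normal. Gallager's function for this channel is
\[
E_0(\rho)=\rho\ln2-\ln\E\bigl(1+\Lambda^{1/(1+\rho)}\bigr)^\rho .
\]
The rates strictly between the critical rate and capacity are $R=E_0'(\rho)$ with $0<\rho<1$. For any codes with $\frac1n\ln|\C|\to R$, the sphere-packing bound \cite{sgb,ws} states that
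\begin{equation}\label{eq:sp}
P_e\ge e^{-n(E_0(\rho)-\rho R)-o(n)} .
\end{equation}

\begin{theorem}\label{thm:binomial}
Let $0<\rho<1$. Consider binary linear codes with $\frac1n\ln|\C|\to R=E_0'(\rho)$. Suppose that, uniformly in $w\ge1$, they have at most $e^{o(n)}|\C|2^{-n}\binom nw$ words of weight $w$. Then $\calib_L=o(P_e)$ for every $L\ge2$. Given an error, $\hat\rho\to\rho$ in probability, and $(J,(q_i))$ converges in law to $\mathsf L_\rho$.
\end{theorem}
\begin{proof}
Put $\theta=1/(1+\rho)$ and define
\[
f(s,s')=\ln\E\bigl[(1+e^{2a^2s}\Lambda^\theta)^\rho e^{\rho s'(Z_1^2-1)}\bigr],
\qquad(\delta_*,u_*)=\nabla f(0,0)/\rho .
\]
The function $f$ is smooth near the origin. Write $\psi(c)=s(\delta(X,c)-\delta_*)+s'(u-u_*)$. The probability that some competitor has $x(c)\ge-K$ and $\psi(c)\ge\eta'$ is at most
\[
e^{K-n\rho\eta'}\,\E\Bigl(\sum_{c\ne X}e^{\theta x(c)+n\psi(c)}\Bigr)^\rho .
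\]
With the zero word transmitted, this expectation is unchanged by a uniformly random permutation of the coordinates of the code. By Jensen's inequality, we may move the average over permutations inside the power. Each nonzero binary word belongs to the permuted code with probability at most $e^{o(n)}|\C|2^{-n}$, and the sum over all binary words factorizes. The bound is thus at most
\begin{multline*}
\exp n\bigl[\rho(R-\ln2)+f(s,s')-\rho(s\delta_*+s'u_*+\eta')+o(1)\bigr]\\
=\exp n\bigl[-(E_0(\rho)-\rho R)-\rho\eta'+O(s^2+s'^2)+o(1)\bigr].
\end{multline*}

Taking $s=s'=\eta'=0$ shows that, for large $n$, the codes lie in $\G_n$ for some $E>0$. Next take $(s,s')=(\pm\tau,0)$ and $(0,\pm\tau)$, with $\eta'=\tau\eta$ and $\tau$ small, and compare with eq.~\eqref{eq:sp}. Outside an event of probability $o(P_e)$, every competitor $c$ of height at least $-K$ has $|\delta(X,c)-\delta_*|<\eta$, and $|u-u_*|<\eta$ whenever such a competitor exists. The codes are therefore equidistant at the top. Propositions~\ref{prop:law} and \ref{prop:cal} apply, and $\alpha=u_*/\delta_*$ in the limit.

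It remains to evaluate this ratio. Let $g=(1+\Lambda^\theta)^\rho$ and $\tilde g=\Lambda^\theta(1+\Lambda^\theta)^{\rho-1}$, regarded as functions of $Z_1$. Then $\delta_*\E g=2a^2\E\tilde g$, and Gaussian integration by parts gives
\[
u_*\E g=\E[Z_1g']=\rho\theta\,\E[(\ln\Lambda+2a^2)\tilde g].
\]
The density of $v=\ln\Lambda$ is $e^{-v/2}$ times an even function of $v$, while $\tilde g=e^{v/2}(2\cosh(\theta v/2))^{\rho-1}$. Hence $\E[\tilde g\ln\Lambda]=0$. It follows that $\alpha=\rho\theta$, and so $\alpha/(1-\alpha)=\rho$.
\end{proof}

By Markov's inequality, a random linear code satisfies the hypothesis of Theorem~\ref{thm:binomial} with probability tending to one. For codes that satisfy it, the correction in eq.~\eqref{eq:S} cannot be omitted. Forney's estimates sum to one, so taking $\phi=1$ shows that their calibration error is at least $P(J>L)/L$. By eq.~\eqref{eq:sibuya}, this is asymptotically a positive fraction of $P_e$.

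\section{Conclusion}\label{sec:conclusion}
On the binary-input Gaussian channel, a formula for the conditional correctness of a list entry does not require a random codebook. For any long, exponentially reliable linear code, a bounded number of random parity checks makes eq.~\eqref{eq:S} calibrated to within any prescribed fraction of the block error rate, on average over the checks. In the limit, the code influences the normalized list only through the parameter $\rho$, which the decoder can measure from two candidate noise vectors.

The results are asymptotic, and they assume that the decoder finds the $L$ most likely codewords. Because the proof uses compactness, it gives no explicit value for $m_0$. We removed the added checks only under the hypothesis of Theorem~\ref{thm:binomial}. By Propositions~\ref{prop:law} and \ref{prop:cal}, they can be removed for any other exponentially reliable family that is shown to be equidistant at the top. Extending the results to other channels would require a substitute for dilation of the noise.

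\end{document}
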